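\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,left=2cm,right=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{oss}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\bs}{\boldsymbol}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\con}[1]{\stackrel{#1}{\smallfrown}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}

\title{\textbf{Chebyshev laws as limits of free homogeneous sums:\\ a logarithmic moment theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every Wigner integral $F$ with unit variance satisfies $\varphi(\log|F|)\le-1/2$. A limit law of self-adjoint such integrals, of a fixed order, attains this bound if and only if it is, up to sign, the law of a Chebyshev polynomial $U_h(S)$ of a standard semicircular element, or of a normalized free Charlier polynomial of a free Poisson element with integer parameter.

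It follows that, for every $h$, convergence to $U_h(S)$ in a fixed chaos is decided by the logarithmic moment and the first five moments. It forces $h$ to divide the order and the kernels to split asymptotically into $h$ tensor factors. We also show that every non-semicircular extremal law is a universal limit for free homogeneous sums with mirror symmetric kernels vanishing on diagonals.
\end{abstract}

\textbf{Keywords}: Chebyshev polynomials; Free Probability; Fuglede--Kadison determinant; Homogeneous sums; Universality; Wigner chaos.

\textbf{AMS subject classifications}: 46L54; 60F05; 60H05; 60B20

\tableofcontents

\section{Introduction}

A law is a \emph{universal limit} for a family of statistics if convergence to it, once observed for one distinguished distribution of the inputs, must occur for the other distributions too. In this paper we find infinitely many new universal limits for polynomials in freely independent variables, by solving an extremal problem on the Wigner chaos.

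Let $S,S_1,S_2,\dots$ be freely independent standard semicircular elements, and let $U_h$ be the $h$-th Chebyshev polynomial of the second kind on $[-2,2]$. For $d\geq2$, consider homogeneous sums
$$Q_N(x_1,\dots,x_N)=\sum_{i_1,\dots,i_d=1}^Nf_N(i_1,\dots,i_d)\,x_{i_1}\cdots x_{i_d},$$
whose real kernels are mirror symmetric, vanish on diagonals and have unit variance (see Section 2). Then $Q_N(S_1,\dots,S_N)$ is a Wigner integral of order $d$. The variable $U_1(S)$ is semicircular and $U_2(S)$ is a centered free Poisson element. For these two laws, the following is known from \cite{KNPS,NP} (Part A) and \cite{DN,Simone} (Part B).

\begin{teo}\label{known} $ $
\begin{itemize}
\item[A] Let $F_N$ be self-adjoint Wigner integrals of order $d$ with unit variance. They converge in law to $U_1(S)$ if and only if $\varphi(F_N^4)\to2$. For even $d$, they converge to $U_2(S)$ if and only if $\varphi(F_N^4)-2\varphi(F_N^3)\to1$.
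\item[B] Let the $f_N$ be fully symmetric. Suppose that, for some $k\geq 1$, $Q_N(U_k(S_1),\dots,U_k(S_N))$ converges in law to $U_1(S)$, or to $U_2(S)$ with $d$ even. Then $Q_N(X_1,\dots,X_N)$ has the same limit for all freely independent, identically distributed, centered $X_i$ with unit variance.
\end{itemize}
\end{teo}

Further admissible inputs for Part B were found in \cite{NPPS}. Part A has been extended to the tetilla law \cite{DNtet} and, for double integrals, to other laws built from the first two chaoses \cite{NPoly}. The general criteria available on the classical Wiener space also have their targets in the first two chaoses \cite{Krein}. We know of no criterion in the literature for convergence to $U_h(S)$ with $h\ge3$. For such a limit several contractions of the kernel may survive, and the fourth moment only records the sum of their squared norms.

In Simone's Part B every Chebyshev law appears as an input, but only the first two appear as limits. This suggests three questions.
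\begin{enumerate}
\item Is there an extremal property that singles out all the laws $U_h(S)$, as the minimality of the fourth moment singles out $U_1(S)$?
\item Which sequences of Wigner integrals converge to $U_h(S)$?
\item Is $U_h(S)$ a universal limit for $h\geq3$?
\end{enumerate}
All three are answered by the \emph{logarithmic moment} $\varphi(\log|F|)$, the logarithm of the Fuglede--Kadison determinant of $F$.
\begin{itemize}
\item[-] In Section 3.1 we state that $\varphi(\log|F|)\le-1/2$ for all Wigner integrals with unit variance. We describe all self-adjoint sequences of a fixed order that attain the bound in the limit. Their limit laws form an explicit countable family $\cE$, which contains every $U_h(S)$.
\item[-] In Section 3.2 we deduce necessary and sufficient conditions for such a sequence to converge to $U_h(S)$, both on its moments and on its kernels.
\item[-] In Section 3.3 we prove that every non-semicircular law in $\cE$ is a universal limit. The kernels need not be fully symmetric, and the convergence may be observed on a Chebyshev sum of any orders.
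\end{itemize}

The closest relative of our inequality is Galatan's recent theorem \cite{Galatan}: for $1\le p<2$, the $L^p$ norm of a normalized element of a classical Wiener chaos is at most that of a standard Gaussian. That inequality is strict in every order $d\geq2$, and the range $p<1$ is left open there. In the free setting we cover $0\le p<2$, by a different method, and at $p=0$ there are extremizers in every order. Variational formulas for determinants of matrix-valued semicircular elements are given in \cite{MS,Kargin}; we do not use them. Our main tool adapts to several matrices the tridiagonal model of the GUE \cite{DE}. It is used in the spirit of the large deviation proof, due to Gamboa, Nagel and Rouault \cite{GNR,GNR2}, of the Killip--Simon sum rule \cite{KS}.

The two main theorems are proved in Section 4, and the Appendix states the results that we quote.

\section{Preliminaries}
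\subsection{Elements of free probability}

We refer to \cite{NS,BS} for background.

\begin{itemize}
\item[(i)] Let $\cH=\ell^2(\mathbb N)$, with basis $(e_i)$ and inner product linear in the first variable. For a word $\ii=i_1\cdots i_d$ of length $|\ii|=d$, put $e_\ii=e_{i_1}\otimes\cdots\otimes e_{i_d}$. The antilinear map $f\mapsto f^*$ reverses the word in each $e_\ii$, and $f$ is \emph{mirror symmetric} if $f=f^*$. On the Fock space $\bigoplus_{j\geq0}\cH^{\otimes j}$, with vacuum $\Omega$, let $\ell_iu=e_i\otimes u$ and $S_i=\ell_i+\ell_i^*$. The state $\varphi=\langle\,\cdot\,\Omega,\Omega\rangle$ is a faithful trace on the von Neumann algebra $\mathcal A$ generated by the $S_i$. We write $\|A\|_2=\varphi(A^*A)^{1/2}$.

\item[(ii)] The Wick polynomials are defined by $W_\emptyset=1$, $W_i=x_i$ and $W_{ij\kk}=x_iW_{j\kk}-\delta_{ij}W_\kk$. The \emph{Wigner integral} of $f=\sum f(\ii)e_\ii\in\cH^{\otimes d}$ is $I(f)=\sum f(\ii)W_\ii(S_1,S_2,\dots)$, and $I$ is extended linearly to sums of different orders. We have $I(f)\Omega=f$, $I(f)^*=I(f^*)$ and, by \cite{BS},
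\begin{equation}\label{product}
I(f)I(g)=\sum_{r\ge0}I(f\con rg),\qquad \|I(f)\|\le(d+1)\|f\|.
\end{equation}
Here $f\con rg$ is the bilinear contraction of the last $r$ indices of $f$ with the first $r$ indices of $g$, taken in reverse order. It is zero if $r$ exceeds either order, and $\|f\con rg\|\le\|f\|\|g\|$.

\item[(iii)] Convergence in law means convergence of all moments. For self-adjoint Wigner integrals of a fixed order and unit variance, \eqref{product} shows that this is the same as weak convergence, and that every sequence has a convergent subsequence.

\item[(iv)] Let $\Theta=\{0\}\cup\{n^{-1/2}:n\geq1\}$. Put $Z_0=S$ and, for $\theta=n^{-1/2}$, put $Z_\theta=\theta\sum_{i\le n}(S_i^2-1)$. This is a normalized free Poisson element of parameter $n$. Define
$$P^\theta_0=1,\qquad P^\theta_1=x,\qquad P^\theta_{m+1}=(x-\theta)P^\theta_m-P^\theta_{m-1}\quad(m\geq1).$$
Then $P_m^0=U_m$, and for $\theta>0$ these are the normalized free Charlier polynomials. Take $g=e_1$ if $\theta=0$, and $g=\theta\sum_{i\le n}e_i\otimes e_i$ otherwise. By \eqref{product}, $P_m^\theta(Z_\theta)=I(g^{\otimes m})$. Hence the $P^\theta_m$ are orthonormal for the law of $Z_\theta$, and
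\begin{equation}\label{linear}
P^\theta_aP^\theta_b=\sum_{c=|a-b|}^{a+b}n_{abc}P^\theta_c,\qquad n_{abc}=\begin{cases}1&a+b+c\text{ even},\\ \theta&a+b+c\text{ odd}.\end{cases}
\end{equation}
Note that $P_m^1(Z_1)=U_{2m}(S_1)$.
\end{itemize}

\begin{defi}
We denote by $\cE$ the set of the laws of $\pm P_m^\theta(Z_\theta)$, for $m\ge1$ and $\theta\in\Theta$.
\end{defi}

\subsection{Notation and other preliminaries}

For $f\in\cH^{\otimes d}$ and $0\le j\le d$, write $f=\sum_{|\ii|=j}e_\ii\otimes f_\ii$. Define the \emph{flattening} and its operator norm by
$$\Gamma_j(f):\cH^{\otimes j}\to\cH^{\otimes(d-j)},\quad u\mapsto u\con jf,\qquad\qquad\kappa_j(f)=\|\Gamma_j(f)\|.$$
Thus $\Gamma_j(f)e_\ii^*=f_\ii$ and $\|\Gamma_j(f)\|_\HS=\|f\|$. Moreover $\kappa_j(f^*)=\kappa_{d-j}(f)$, and
\begin{equation}\label{kappa}
\kappa_j(f)^2\le\|f^*\con jf\|=\|\Gamma_j(f)\Gamma_j(f)^*\|_\HS\le\kappa_j(f)\|f\|.
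\end{equation}
For $0\le j\le d$ we also have $\kappa_j(f\otimes g)=\kappa_j(f)\|g\|$, and symmetrically for cuts inside $g$. We write $u_N\approx v_N$ if $u_N-v_N\to0$. For operators between tensor powers this refers to the Hilbert--Schmidt norm.

\begin{defi}
A sequence of mirror symmetric unit vectors $g_N\in\cH^{\otimes L}$ is \textbf{of type} $\theta\ge0$ if $g_N\con rg_N\approx0$ for $0<r<L$, $r\neq L/2$, and, when $L$ is even, $g_N\con{L/2}g_N\approx\theta g_N$. For odd $L$ only $\theta=0$ is allowed.
\end{defi}

\begin{lemma}\label{type}
Let $(g_N)$ be of type $\theta$. Then $\theta\in\Theta$, and $I(g_N^{\otimes m})$ converges in law to $P_m^\theta(Z_\theta)$. If $\theta>0$, then $\Gamma_{L/2}(g_N)\approx\theta\Pi_N$ for orthogonal projections $\Pi_N$ of rank $\theta^{-2}$.
\end{lemma}

\begin{proof}
Let $\theta>0$. The operator $G_N=\Gamma_{L/2}(g_N)$ is self-adjoint and $G_N^2\approx\theta G_N$. Since $|x(x-\theta)|\ge\frac\theta2\operatorname{dist}(x,\{0,\theta\})$, we get $G_N\approx\theta\Pi_N$ for spectral projections $\Pi_N$. Then $\theta^2\operatorname{rank}\Pi_N\to1$, so $\theta^{-2}$ is an integer.

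For any $\theta$, \eqref{product} gives
$$I(g_N)I(g_N^{\otimes m})=I(g_N^{\otimes(m+1)})+\theta I(g_N^{\otimes m})+I(g_N^{\otimes(m-1)})+o(1)$$
in norm. Hence $\|I(g_N^{\otimes m})-P^\theta_m(I(g_N))\|\to0$, and Theorem \ref{A1} concludes the proof.
\end{proof}

Call $f_N:\{1,\dots,N\}^d\to\mathbb R$ \emph{admissible} if it is mirror symmetric, has norm one, and vanishes whenever two of its arguments coincide. Call a vector $\bs h=(h_1,\dots,h_d)$ of positive integers admissible if $h_q=h_{d+1-q}$ for all $q$. The \emph{Chebyshev sum} of \cite{Simone} is
$$Q_N^{(\bs h)}=\sum_{i_1,\dots,i_d=1}^Nf_N(i_1,\dots,i_d)\,U_{h_1}(S_{i_1})\cdots U_{h_d}(S_{i_d})=I(J_{\bs h}f_N),$$
where $J_{\bs h}$ is the isometry $e_{i_1}\otimes\cdots\otimes e_{i_d}\mapsto e_{i_1}^{\otimes h_1}\otimes\cdots\otimes e_{i_d}^{\otimes h_d}$. The maximal \emph{influence} is
$$\tau_N=\max_i\sum_{q=1}^d\ \sum_{\ii\,:\,i_q=i}f_N(\ii)^2.$$

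\section{Main results}
\subsection{The logarithmic moment theorem}

The two theorems of this subsection are proved in Section 4.

\begin{teo}\label{comparison}
Let $d\ge1$, let $f\in\cH^{\otimes d}$ have norm one, and put $F=I(f)$. For every $t>0$,
\begin{equation}\label{comp}
\varphi\big(\log(t+F^*F)\big)\le\varphi\big(\log(t+S^2)\big).
\end{equation}
Consequently $\varphi(\log|F|)\le-\frac12$, and $\varphi(|F|^p)\le\varphi(|S|^p)$ for $0<p<2$.
\end{teo}

Inequality \eqref{comp} passes to limits in law. So every limit $\mu$ as in the next statement satisfies $\int\log|x|\,d\mu\le-1/2$.

\begin{teo}\label{equality}
Fix $d\ge1$. Let $f_N\in\cH^{\otimes d}$ be mirror symmetric with norm one, and suppose that $I(f_N)$ converges in law to $\mu$. The following are equivalent:
\begin{itemize}
\item[(i)] $\int\log|x|\,d\mu(x)=-\frac12$;
\item[(ii)] $\mu\in\cE$;
\item[(iii)] every subsequence has a further subsequence along which
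\begin{equation}\label{power}
f_N\approx\varepsilon\,g_N^{\otimes m},
\end{equation}
for a sign $\varepsilon$, a divisor $m$ of $d$, and a sequence $g_N\in\cH^{\otimes(d/m)}$ of some type $\theta\in\Theta$.
\end{itemize}
When \eqref{power} holds, $\mu$ is the law of $\varepsilon P_m^\theta(Z_\theta)$.
\end{teo}

\begin{ex}\label{example}
The law of $\pm P_m^\theta(Z_\theta)$ is a limit in every order divisible by $m$ if $\theta=0$, and in every order divisible by $2m$ if $\theta>0$. To see this, label the basis by triples and put
$$a_\alpha=N^{-1/2}\sum_{k\le N}e_{(\alpha,k,1)}\otimes\cdots\otimes e_{(\alpha,k,w)}.$$
A normalized multiple of $a_1+a_1^*$ is of type $0$, and $\theta\sum_{\alpha\le\theta^{-2}}a_\alpha\otimes a_\alpha^*$ is of type $\theta$. The diagonals of their tensor powers have squared norm $O(1/N)$. So these limits are also reached by admissible kernels.
\end{ex}

\subsection{Convergence results}

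\begin{teo}\label{chebyshev}
Fix $d,h\ge1$. Let $F_N=I(f_N)$, with $f_N\in\cH^{\otimes d}$ mirror symmetric of norm one. The following are equivalent:
\begin{itemize}
\item[(i)] $F_N$ converges in law to $U_h(S)$;
\item[(ii)] $\varphi(\log|F_N|)\to-\frac12$, and $\varphi(F_N^k)\to\varphi(U_h(S)^k)$ for $k=3,4,5$;
\item[(iii)] $h$ divides $d$, and
$$f_N\approx a_N\otimes a_N^*\otimes a_N\otimes\cdots\qquad(h\text{ factors}),$$
where the $a_N\in\cH^{\otimes(d/h)}$ are unit vectors, mirror symmetric if $h$ is odd, and $a_N^*\con ra_N\approx0$ for $0<r<d/h$.
\end{itemize}
\end{teo}

\begin{proof}
Assume (iii). If $h$ is odd, $(a_N)$ is of type $0$. If $h$ is even, $(a_N\otimes a_N^*)$ is of type $1$. In both cases Lemma \ref{type} gives (i).

The logarithmic moment is continuous under convergence in law, by Lemma \ref{smallball} below. So (i) implies (ii), by Theorem \ref{equality}.

Assume (ii). It suffices to prove (iii) along a further subsequence of any given subsequence. We may therefore suppose that $F_N$ converges in law and, by Lemma \ref{smallball} and Theorem \ref{equality}, that \eqref{power} holds. Let $M_k$ be the $k$-th moment of $\varepsilon P_m^\theta(Z_\theta)$. By \eqref{linear},
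$$M_3=\begin{cases}\varepsilon&m\text{ even},\\ \varepsilon\theta&m\text{ odd},\end{cases}\qquad M_4=1+m(1+\theta^2).$$
The moments of $U_h(S)$ correspond to $(\varepsilon,m,\theta)=(1,h,0)$, so $m(1+\theta^2)=h$.

If $h$ is odd, then $M_3=0$. Hence $\theta=0$ and $m=h$, and we take $a_N=\varepsilon g_N$.

If $h$ is even, then $M_3=1$. Hence $\varepsilon=1$, and either $\theta=1$ or $m$ is even. Suppose that $m$ is even. Then $M_5=\sum n_{mma}n_{mmb}n_{abm}$, summed over the pairs $0\le a,b\le2m$ with $|a-b|\le m\le a+b$. There are $t_m=(5m^2+5m+2)/2$ such pairs. The $t_{m/2}$ pairs of even numbers contribute $1$ each, and the others contribute $\theta^2$. Using $m\theta^2=h-m$, we obtain
$$M_5=1+\tfrac54h+\tfrac58m(3h-2m).$$
Comparison with $U_h(S)$ gives $(m-h)(2m-h)=0$.

So, for even $h$, the pair $(m,\theta)$ is $(h,0)$ or $(h/2,1)$. In the first case take $a_N=g_N$. In the second, Lemma \ref{type} gives $g_N\approx a_N\otimes a_N^*$ for unit vectors $a_N$. For $0<r<d/h$ we then have $\kappa_r(a_N)\approx\kappa_r(g_N)\to0$, and \eqref{kappa} finishes the proof.
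\end{proof}

\begin{oss}
Apply the theorem to a constant sequence. If $d>h$, (iii) would give $\kappa_1(f)=0$, which is absurd. So a Wigner integral of order $d$ can have the law of $U_h(S)$ only if $d=h$. For $h=1,2$ this is in \cite{KNPS,NP}.
\end{oss}

\subsection{Universality results}

\begin{teo}\label{universal}
Fix $d\geq2$ and admissible kernels $f_N$. Let $\mu\in\cE$ be different from the semicircle law; for instance, $\mu$ may be the law of $U_h(S)$ for any $h\ge2$. The following are equivalent:
\begin{itemize}
\item[(i)] for some admissible $\bs h$, the Chebyshev sum $Q_N^{(\bs h)}$ converges in law to $\mu$;
\item[(ii)] $Q_N(X_1,\dots,X_N)$ converges in law to $\mu$ for every sequence of freely independent, identically distributed, bounded, centered random variables $X_i$ with unit variance.
\end{itemize}
Under these conditions $\tau_N\to0$.
\end{teo}

\begin{proof}
To get (i) from (ii), take $X_i=S_i$ and $\bs h=(1,\dots,1)$.

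Assume (i), and put $k_N=J_{\bs h}f_N$ and $D=h_1+\cdots+h_d$. As before, we may pass to a subsequence. By Theorem \ref{equality}, $k_N\approx\varepsilon g_N^{\otimes m}$, with $g_N\in\cH^{\otimes L}$ of type $\theta$ and $(m,\theta)\neq(1,0)$. Let $w=L$ if $\theta=0$, and $w=L/2$ otherwise. Then $2w\le D$. For $0\le j\le D$, the norm $\kappa_j(k_N)$ has a positive limit if $w$ divides $j$, and tends to $0$ otherwise.

Divide the positions $1,\dots,D$ into consecutive \emph{blocks} of lengths $h_1,\dots,h_d$. Suppose that $j$ and $j+1$ both lie in the $q$-th block. Then $\Gamma_j(k_N)$ is the direct sum, over $i$, of the matrices obtained by freezing the $q$-th argument of $f_N$ at $i$. Each of these is also a submatrix of $\Gamma_{j+1}(k_N)$. Hence
\begin{equation}\label{inside}
\kappa_j(k_N)\le\min\{\kappa_{j+1}(k_N),\sqrt{\tau_N}\}.
\end{equation}

\emph{Step 1: $\tau_N\to0$.} Let $\iota_1\cdots\iota_D$ be a random word with distribution $|k_N|^2$. Two of its letters are equal if they lie in the same block, and different otherwise. Up to $o(1)$ in total variation, the word consists of $m$ independent words with distribution $|g_N|^2$. Put $\pi_p(i)=\mathbb P(\iota_p=i)$. It suffices to prove that $\sum_i\pi_p(i)^2\to0$ for every $p$. By periodicity and mirror symmetry we may assume $p\le w$. With $p'=D+1-p$, we claim that
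\begin{equation}\label{collision}
\sum_i\pi_p(i)^2\le\mathbb P(\iota_p=\iota_{p'})+o(1).
\end{equation}
For $m\ge2$ this holds because $\iota_p$ and $\iota_{p'}$ have the same law and are asymptotically independent. For $m=1$ we may replace $k_N$ by the kernel with flattening $\theta\Pi_N$ from Lemma \ref{type}. Let $E_i$ project $\cH^{\otimes w}$ onto the words whose $(w+1-p)$-th letter is $i$. Since $\Pi_N$ has rank $\theta^{-2}$, the new kernel satisfies
$$\mathbb P(\iota_p=\iota_{p'}=i)=\theta^2\|E_i\Pi_NE_i\|_\HS^2\ge\theta^4(\Tr E_i\Pi_N)^2=\pi_p(i)^2.$$
This proves \eqref{collision}.

Suppose that one block contains both $p$ and $p'$. It then contains $w$ and $w+1$, so $w$ divides $w+1$ by \eqref{inside}. Thus $p=w=1$ and $p'=D$, which contradicts $d\ge2$. So the probability in \eqref{collision} is zero, and $\tau_N\to0$.

\emph{Step 2: $I(f_N)$ converges to $\mu$.} By \eqref{inside} and Step 1, a block ends at every multiple of $w$. If $L$ does not divide $p$, the limit of $\mathbb P(\iota_p=\iota_{p+1})\in\{0,1\}$ depends only on $p$ modulo $L$. Therefore $\bs h$ consists of $m$ copies of a vector $\bs h'$, which is necessarily admissible, and $J_{\bs h}=J_{\bs h'}^{\otimes m}$. With $\tilde g_N=J_{\bs h'}^*g_N$ we get
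$$f_N=J_{\bs h}^*k_N\approx\varepsilon\tilde g_N^{\otimes m}.$$
It follows that $\|\tilde g_N\|\to1$ and $g_N\approx J_{\bs h'}\tilde g_N$.

The contractions of $J_{\bs h'}\tilde g_N$ with itself over whole blocks are isometric images of those of $\tilde g_N$. If $\theta>0$, a block ends at $L/2$, and the middle contractions correspond to each other under $J_{\bs h'}$. So $\tilde g_N/\|\tilde g_N\|$ is of type $\theta$. By Lemma \ref{type}, $Q_N(S_1,\dots,S_N)=I(f_N)$ converges to $\mu$.

Now (ii) follows from the two steps and Theorem \ref{A2}.
\end{proof}

\begin{oss}
Condition (ii) covers $X_i=U_k(S_i)$, so it implies (i) for every constant vector $\bs h$. It does not imply (i) for every admissible $\bs h$. Let $d=3$, and let $f_N$ be constant off the diagonals. Then $\tau_N\to0$ and $Q_N(S_1,\dots,S_N)$ converges to $U_3(S)$. But $Q_N^{(1,2,1)}$ has order $4$, so it cannot converge to $U_3(S)$, by Theorem \ref{chebyshev}. Its limit is $S_1S_2S_1$, whose sixth moment is $22$ instead of $34$. In particular, the invariance principle stated in \cite[Theorem 3.2]{Simone} needs a restriction when the orders $h_q$ are not all equal. We do not use that statement.
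\end{oss}

\paragraph{Concluding remarks.} We do not claim that $\cE$ contains all universal limits. We also leave open whether, for $h\geq3$, the logarithmic moment in Theorem \ref{chebyshev} can be replaced by finitely many ordinary moments.

\section{Proofs}
\subsection{Auxiliary statements}

Let $H=\mathbb C^n\subset\cH$ and $\gamma(x)=x-1-\log x$. Given positive definite operators $T_j$ on $H^{\otimes j}$, for $1\le j\le d$, let $T$ act on the Fock space over $H$ as $T_j$ on these levels and as the identity on the others. Put
$$y_i=T\ell_i+\ell_i^*T,\qquad\Sigma(T)=\sum_{j=1}^d\Tr\gamma(T_j^2).$$
For $n=1$, $y_1$ is a Jacobi matrix and $\Sigma(T)$ is the functional of \cite{KS}. In the next two lemmas, $A(S)$ stands for $A(S_1,\dots,S_n)$.

\begin{lemma}\label{variational}
Let $A$ be a polynomial of degree at most $d$ in $n$ non-commuting variables, and let $t>0$. Then
$$\varphi\big(\log(t+A(S)^*A(S))\big)\le\log\big(t+\|A(y)\Omega\|^2\big)+\Sigma(T).$$
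\end{lemma}

\begin{proof}
Let $M_1,\dots,M_n$ be independent GUE matrices of large size $\nu$, with entries of variance $1/\nu$. Put $B=t+A(M)^*A(M)$, and fix a unit vector $\xi\in\mathbb C^\nu$. Write $\pi^{-\nu}\int e^{-\langle Bz,z\rangle}dz=1/\det B$ in polar coordinates. This shows that the mean of $\langle Bz,z\rangle^{-\nu}$ over the unit sphere is $1/\det B$. By unitary invariance,
\begin{equation}\label{one}
\mathbb E\big[\det B\;\langle B\xi,\xi\rangle^{-\nu}\big]=1.
\end{equation}

We construct isometries $V_j:H^{\otimes j}\to\mathbb C^\nu$ with orthogonal ranges, starting from $V_0\Omega=\xi$. Let $K_j$ be the orthogonal complement of the ranges of $V_0,\dots,V_j$, with $K_{-1}=\mathbb C^\nu$. At stage $j=0,\dots,d-1$ we reveal the operators $M_iV_j$ and put
$$D_{ij}=V_j^*M_iV_j,\qquad R_{j+1}(e_i\otimes u)=\mathrm{proj}_{K_j}M_iV_ju.$$
The polar decomposition $R_{j+1}=V_{j+1}\widetilde T_{j+1}$ defines $V_{j+1}$.

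Given the earlier stages, the compressions of the $M_i$ to $K_{j-1}$ are independent GUE matrices, with entries of variance $1/\nu$. Decompose them along $K_{j-1}=\operatorname{ran}V_j\oplus K_j$. Conditionally on the earlier stages, the following objects are then independent:
\begin{itemize}
\item[-] the $D_{ij}$, which are GUE matrices of fixed size and variance $1/\nu$;
\item[-] $R_{j+1}$, which has independent complex Gaussian entries of variance $1/\nu$, and so is almost surely injective;
\item[-] the compressions of the $M_i$ to $K_j$, which are again independent GUE matrices.
\end{itemize}
Thus all the $D_{ij}$ and $\widetilde T_j$ are independent, and $D_{ij}\to0$ in probability. The matrix $\widetilde T_j^2$ has a complex Wishart density on positive definite matrices $W$, proportional to
$$(\det W)^{-c_j}\exp(-\nu\Tr\gamma(W)),$$
where $c_j$ does not depend on $\nu$. Since $\gamma\geq0$, the integral of this function stays bounded as $\nu\to\infty$.

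Let $V=\bigoplus_{j\le d}V_j$ and $\tilde y_i=\widetilde T\ell_i+\ell_i^*\widetilde T+\bigoplus_{j<d}D_{ij}$. By construction, $M_iVu=V\tilde y_iu$ for $u\in\bigoplus_{j<d}H^{\otimes j}$. Hence $\|A(M)\xi\|=\|A(\tilde y)\Omega\|$.

Fix $\eta>0$. Let $E$ be the event that each $\widetilde T_j$ lies in a fixed small neighbourhood of $T_j$, and each $D_{ij}$ in a fixed small neighbourhood of $0$. For suitable neighbourhoods and large $\nu$,
$$\mathbb P(E)\ge e^{-\nu(\Sigma(T)+\eta)},\qquad\langle B\xi,\xi\rangle\le t+\|A(y)\Omega\|^2+\eta\quad\text{on }E.$$

Each $M_i$ differs by a matrix of bounded rank from its compression to $K_{d-1}$, a subspace of bounded codimension. Given all the revealed data, these compressions are independent GUE matrices. By Theorem \ref{A3} and the rank inequality for spectral distributions, the spectral distribution of $B$ converges weakly to that of $t+A(S)^*A(S)$, in probability conditionally on $E$. The logarithm is continuous and bounded below on $[t,\infty)$. So, on a subset of $E$ of probability at least $\mathbb P(E)/2$,
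$$\nu^{-1}\log\det B\ge\varphi\big(\log(t+A(S)^*A(S))\big)-\eta.$$
Restrict the expectation in \eqref{one} to this subset and take logarithms. Let $\nu\to\infty$, and then $\eta\to0$.
\end{proof}

Fix a unit vector $f\in H^{\otimes d}$. A \emph{perturbation} is a self-adjoint operator $Y=\bigoplus_{j=1}^{d-1}Y_j$, where $Y_j$ acts on $H^{\otimes j}$; it is zero on the other levels. Define
\begin{equation}\label{lambda}
\lambda(Y)=\sum_{j=1}^{d-1}\sum_{|\ii|=j}\langle Yf_\ii,f_\ii\rangle,\qquad
\Lambda(Y)=\sum_{j=1}^{d-1}\sum_{k\ge1}\sum_{|\ii|=j}e_\ii\con kYf_\ii\ \in\ \bigoplus_{k\ge1}H^{\otimes(d-2k)}.
\end{equation}
It is essential that the constants in the next lemma do not depend on $n$.

\begin{lemma}\label{estimate}
Let $q\in\bigoplus_{j<d}H^{\otimes j}$ and $t>0$.
\begin{itemize}
\item[(a)] We have
$$\varphi\big(\log(t+|I(f+q)|^2)\big)\le\Phi(t+\|q\|^2),$$
where $\Phi(s)=\min_{\delta>0}\{\log(1+s/\delta)+\delta-1\}\le-1+2\sqrt s$.
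\item[(b)] For each $K$ there are $C,\epsilon_0>0$, depending only on $d$ and $K$, with the following property. If $\|q\|\le K$, $\|Y\|_\HS\le K$ and $0\le\epsilon\le\epsilon_0$, then $|\lambda(Y)|+\|\Lambda(Y)\|\le C$ and
$$\tfrac12\varphi\big(\log(t+|I(f+\epsilon q)|^2)\big)\le-\tfrac12+\epsilon\big(\lambda(Y)+\|q+2\Lambda(Y)\|\big)+C\epsilon^2+2\sqrt t.$$
\end{itemize}
\end{lemma}

\begin{proof}
Take any $T$ with $T_d=1$, and write $A(y)\Omega=u+v$, where $v\in H^{\otimes d}$ and $u$ lies in the lower levels. Suppose $v\neq0$. Changing $T_d$ only replaces $v$ by $T_dv$. Let $T_d^2$ equal $\delta$ on $\mathbb Cv$ and $1$ on its complement. Apply Lemma \ref{variational} and optimize over $\delta$. With $\Sigma(T)$ computed for $T_d=1$, we get
\begin{equation}\label{top}
\varphi\big(\log(t+|A(S)|^2)\big)\le\log\|v\|^2+\Phi\Big(\frac{t+\|u\|^2}{\|v\|^2}\Big)+\Sigma(T).
\end{equation}
Choosing $T=1$ and $A(S)=I(f+q)$ gives $v=f$ and $u=q$, which proves (a). The bound on $\Phi$ comes from $\delta=\sqrt s$.

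For (b), take $T=1+\epsilon Y$. Then $\Sigma(T)=O(\epsilon^2)$ and $y_i=S_i+\epsilon(Y\ell_i+\ell_i^*Y)$. Induction on the recurrence for the Wick polynomials gives
$$W_\kk(y)-W_\kk(S)=\sum_{\kk=\ii\,i\,\jj}W_\ii(S)(y_i-S_i)W_\jj(y).$$
Hence the linear map $\mathcal W(g)=\sum g(\kk)W_\kk(y)\Omega$ satisfies, for homogeneous $g$,
\begin{equation}\label{duhamel}
\mathcal W(g)=g+\epsilon\sum_{\ii,i}W_\ii(S)(Y\ell_i+\ell_i^*Y)\mathcal W(g_{\ii i}),
\end{equation}
where $\ii$ runs over the words shorter than the order of $g$. By \eqref{product}, for every homogeneous $\chi$,
\begin{equation}\label{action}
W_\ii(S)\chi=\sum_{k\ge0}e_\ii\con k\chi,\qquad W_\ii(S)\ell_i^*\chi=\sum_{k\ge1}e_{\ii i}\con k\chi.
\end{equation}

We claim that, for $j<d$ and arbitrary vectors $z_{\ii i}$,
\begin{equation}\label{key}
\Big\|\sum_{|\ii|=j}\sum_iW_\ii(S)(Y\ell_i+\ell_i^*Y)z_{\ii i}\Big\|\le2d\,\|Y\|_\HS\Big(\sum_{\ii,i}\|z_{\ii i}\|^2\Big)^{1/2}.
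\end{equation}
Write $Y=\sum_\alpha s_\alpha\langle\cdot,\chi_\alpha\rangle\chi_\alpha$, with the $\chi_\alpha$ homogeneous and orthonormal. By \eqref{action}, the vector on the left equals
$$\sum_\alpha s_\alpha\Big(\sum_{k\ge0}b_\alpha\con k\chi_\alpha+\sum_{k\ge1}b'_\alpha\con k\chi_\alpha\Big),$$
where
$$b_\alpha=\sum_{\ii}\Big\langle\sum_i\ell_iz_{\ii i},\chi_\alpha\Big\rangle e_\ii,\qquad b'_\alpha=\sum_{\ii,i}\langle z_{\ii i},\chi_\alpha\rangle e_{\ii i}.$$
The $\ell_i$ are isometries with orthogonal ranges. By Bessel's inequality, both $\sum\|b_\alpha\|^2$ and $\sum\|b_\alpha'\|^2$ are therefore at most $\sum\|z_{\ii i}\|^2$. Each sum over $k$ has at most $d$ terms, so Cauchy--Schwarz proves \eqref{key}.

By \eqref{duhamel}, \eqref{key} and induction on the order, $\|\mathcal W(g)-g\|\le C\epsilon\|g\|$ for all $g$ of order at most $d$. Insert this bound into \eqref{duhamel} and use \eqref{key} again. Since $\sum_i\ell_if_{\ii i}=f_\ii$, and $Y$ vanishes on the levels $0$ and $d$, \eqref{action} gives
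$$\mathcal W(f+\epsilon q)=f+\epsilon\sum_{j=1}^{d-1}\sum_{|\ii|=j}e_\ii\otimes Yf_\ii+\epsilon\big(q+2\Lambda(Y)\big)+O(\epsilon^2).$$
The terms of first order in $\epsilon$ are bounded, by \eqref{key}. Thus $\|v\|=1+\epsilon\lambda(Y)+O(\epsilon^2)$ and $\|u\|=\epsilon\|q+2\Lambda(Y)\|+O(\epsilon^2)$. Now (b) follows from \eqref{top}.
\end{proof}

The next lemma, of Phragm\'en--Lindel\"of type, will provide a mirror symmetric Lagrange multiplier.

\begin{lemma}\label{subharmonic}
Let $\psi$ be subharmonic on $\mathbb C$, with $\psi(0)=0$ and $\psi(z)\le K|z|$. There are no $c,r>0$ such that $\psi(x)\le-c|x|$ for all $x\in[-r,r]$.
\end{lemma}

\begin{proof}
Suppose that such $c,r$ exist. On the upper half-disc of radius $r$, consider the harmonic function
$$\frac{2c}\pi\operatorname{Im}\Big(z\log\frac z{\mathrm ir}\Big)+\frac{K+c}r\big(\operatorname{Re}z^2+2r\operatorname{Im}z\big).$$
The first term equals $-c|x|$ on the diameter, and is at least $-cr$ on the arc. The second is nonnegative on the diameter, and is at least $(K+c)r$ on the arc. By the maximum principle, the sum dominates $\psi$. The same argument applies to $\psi(\bar z)$, so
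$$\psi(z)\le\tfrac{2c}\pi|\operatorname{Im}z|\log|z|+O(|z|)\qquad(z\to0).$$
The mean of $\psi$ on small circles about $0$ is then negative. This contradicts $\psi(0)=0$.
\end{proof}

The last lemma is needed only for Theorem \ref{chebyshev}. Its proof follows the degree reduction method of \cite{CS,MSW,Mai,BM}. We include it because we need a constant independent of the number of variables.

\begin{lemma}\label{smallball}
On self-adjoint Wigner integrals of a fixed order $d\geq1$ and unit variance, the map $F\mapsto\varphi(\log|F|)$ is continuous for convergence in law: if $F_N$ converges to $\mu$, then $\varphi(\log|F_N|)\to\int\log|x|\,d\mu$.
\end{lemma}

\begin{proof}
Let $A=I(f+q)$, with $f$ of order $d\geq0$ and $q$ of lower order. We show by induction on $d$ that every projection $p\in\mathcal A$ satisfies
\begin{equation}\label{proj}
\|pA\|_2\ge c_d\,\varphi(p)^{d+1/2}\|f\|,\qquad c_d>0.
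\end{equation}
This is clear for $d=0$. For the inductive step we may assume, by density, that $A$ is a polynomial, and that $\delta=\varphi(p)>0$.

Take $\eta>\sqrt{2/\delta}\,\|pA\|_2$. The spectral projections $p_1$ of $|A^*|$ and $p_2$ of $|A|$ for $[0,\eta]$ have the same trace $\delta'$. Since $\|pA\|_2^2\ge\eta^2(\delta-\delta')$, we have $\delta'\ge\delta/2$.

The right creation operators $r_iu=u\otimes e_i$ satisfy $[r_i^*,S_j]=\delta_{ij}\langle\cdot,\Omega\rangle\Omega$. Therefore $[r_i^*,A]p_2\Omega=A_i\Omega$, where $A_i$ is a polynomial of degree at most $d-1$ whose component of order $d-1$ has kernel $\delta'r_i^*f$. Using the induction hypothesis and $\sum r_ir_i^*\le1$, we get
$$c_{d-1}\delta'^{\,d+1/2}\|f\|\le\Big(\sum_i\|p_1A_i\|_2^2\Big)^{1/2}\le\|Ap_2\|_2+\|p_1A\|\,\|p_2\|_2\le2\eta\sqrt{\delta'}.$$
So $\eta\ge\frac12c_{d-1}(\delta/2)^d\|f\|$, which proves \eqref{proj}.

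Apply \eqref{proj} to the spectral projection of $F_N$ for $[-\eta,\eta]$. Its trace is at most $(\eta/c_d)^{1/d}$. Hence $\log|x|$ is uniformly integrable with respect to the laws of the $F_N$.
\end{proof}

\subsection{Proof of Theorem \ref{comparison}}

By \eqref{product} we may assume that $f$ is finitely supported. Lemma \ref{estimate}(a), with $q=0$, bounds the left side of \eqref{comp} by $\Phi(t)$. The minimum defining $\Phi(t)$ is attained where $\delta^2+t\delta=t$. Hence
$$\Phi'(t)=\frac1{t+\delta}=\frac{\sqrt{t+4}-\sqrt t}{2\sqrt t}=\varphi\big((t+S^2)^{-1}\big).$$
Since $\Phi(t)-\log t\to0$ as $t\to\infty$, we have $\Phi(t)=\varphi(\log(t+S^2))$. This proves \eqref{comp}.

Letting $t\downarrow0$ gives $\varphi(\log|F|)\le-1/2$. For $0<p<2$, the function $x^{p/2}$ is a positive multiple of $\int_0^\infty\log(1+x/t)\,t^{p/2-1}dt$. This gives the last assertion. \qed

\subsection{Proof of Theorem \ref{equality}}

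Lemma \ref{type} shows that (iii) implies (ii), and identifies $\mu$.

\paragraph{(ii) implies (i).} The law of $Z_\theta$ has a density on $[\theta-2,\theta+2]$. Its Cauchy transform $\mathcal G=\mathcal G(z)$ satisfies $z=1/\mathcal G+\mathcal G/(1-\theta\mathcal G)$. Put $V(x)=\varphi(\log|Z_\theta-x|)$. In the interior of the support,
$$V'(x)=\operatorname{Re}\mathcal G(x+\mathrm i0)=\frac{x+\theta}{2(1+\theta x)}.$$
The zeros $x_1,\dots,x_m$ of the monic orthogonal polynomial $P_m^\theta$ lie in this interior. We must show that $\sum_jV(x_j)=-1/2$.

If $\theta=0$, then $V(x)=x^2/4-1/2$ and $\sum x_j^2=2(m-1)$, and the claim follows.

Let $\theta>0$. Integrating $\mathcal G\,dz$ from infinity gives
$$\varphi\big(\log(z-Z_\theta)\big)=-\log\mathcal G+\frac{\mathcal G}{\theta(1-\theta\mathcal G)}+\frac{\log(1-\theta\mathcal G)}{\theta^2}.$$
At $z=\mathrm i0$ we have $1-\theta\mathcal G=-\mathcal G^2$, $|\mathcal G|=1$ and $\operatorname{Re}\mathcal G=\theta/2$. So $V(0)=-1/2$, and
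$$V(x)=-\frac12+\frac x{2\theta}-\frac{1-\theta^2}{2\theta^2}\log(1+\theta x).$$
The recurrence gives $\sum x_j=(m-1)\theta$. It also gives $P_m^\theta(-1/\theta)=(-1/\theta)^m$, that is, $\prod(1+\theta x_j)=1$. Hence $\sum_jV(x_j)=-m/2+(m-1)/2=-1/2$.

\paragraph{(i) implies (iii).} The case $d=1$ is trivial, so let $d\ge2$. Every subsequence satisfies (i), so it suffices to find one subsequence satisfying \eqref{power}. By approximation we may assume that $f_N\in H_N^{\otimes d}$, with $H_N=\mathbb C^{n_N}$.

Fix a free ultrafilter $\omega$. For the rest of the proof, limits in $N$ and the symbol $\approx$ are understood along $\omega$, and we often drop the index $N$. The conclusion consists of finitely many limits along $\omega$, so it holds along a subsequence.

\medskip\emph{Step 1: a Lagrange multiplier.} Let $Y=(Y_N)$ be a sequence of perturbations, bounded in Hilbert--Schmidt norm. Define $\lambda$ and $\Lambda$ from $f_N$ by \eqref{lambda}. We claim that
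\begin{equation}\label{dual}
|\lim\lambda(Y)|\le\lim\|\Lambda(Y)+\Lambda(Y)^*\|.
\end{equation}
Put $q=\Lambda(Y)^*-\Lambda(Y)$, and let
$$\psi(z)=\frac12+\frac12\inf_{t>0}\,\lim\varphi\big(\log(t+|I(f+zq)|^2)\big).$$
This function is subharmonic, by the argument of \cite{Brown}. Indeed, for $A=I(f+zq)$,
$$\partial_z\partial_{\bar z}\,\varphi\big(\log(t+A^*A)\big)=t\,\varphi\big((t+A^*A)^{-1}I(q)^*(t+AA^*)^{-1}I(q)\big)\ge0.$$
For fixed $t$, the functions $z\mapsto\varphi(\log(t+A^*A))$ are Lipschitz uniformly in $N$, so their limit is subharmonic. The infimum over $t$ is a decreasing limit.

By (i), $\psi(0)=0$. By Lemma \ref{estimate}(a), $\psi(z)\le|z|\sup_N\|q_N\|$. Since $f^*=f$ and $q^*=-q$, the operators $I(f\pm\epsilon q)$ are adjoint to each other for real $\epsilon$. So Lemma \ref{estimate}(b) gives, for small $\epsilon>0$,
$$\psi(-\epsilon)=\psi(\epsilon)\le\epsilon\lim\big(\lambda(Y)+\|\Lambda(Y)+\Lambda(Y)^*\|\big)+C\epsilon^2.$$
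By Lemma \ref{subharmonic}, the coefficient of $\epsilon$ is nonnegative. Applying this to both $Y$ and $-Y$ proves \eqref{dual}.

Consider the real Hilbert space ultraproduct of the mirror symmetric parts of $\bigoplus_{k\ge1}H_N^{\otimes(d-2k)}$. By \eqref{dual}, $\Lambda(Y)+\Lambda(Y)^*\mapsto\lim\lambda(Y)$ is a well-defined bounded linear functional on a subspace of it. By the Riesz theorem, there are bounded sequences of \emph{mirror symmetric} tensors $b^{(k)}\in H_N^{\otimes(d-2k)}$ such that
$$\lambda(Y)\approx\operatorname{Re}\Big\langle\Lambda(Y),\sum_kb^{(k)}\Big\rangle\qquad\text{for all }Y.$$
Take $Y$ supported on the single level $d-j$, where $0<j<d$, and write $\Gamma_j=\Gamma_j(f)$. We obtain
\begin{equation}\label{EL}
\Tr(Y\Gamma_j\Gamma_j^*)\approx\operatorname{Re}\sum_{k=1}^{\min(j,d-j)}\Big\langle\sum_{|\ii|=j}e_\ii\con kYf_\ii,\ b^{(k)}\Big\rangle.
\end{equation}

\emph{Step 2: the kernel splits.} If all $b^{(k)}\approx0$, take $Y=\Gamma_j\Gamma_j^*$ in \eqref{EL}. By \eqref{kappa}, $f$ is of type $0$, and \eqref{power} holds with $m=1$.

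Otherwise, let $w\le d/2$ be the least index with $\beta=\lim\|b^{(w)}\|>0$. Write $b^{(w)}\approx\beta b$, with $b=b^*$ of norm one. The same choice of $Y$ gives
\begin{equation}\label{small}
\kappa_j(f)\approx0\qquad(0<j<w).
\end{equation}
For $j=w$, only the term $k=w$ survives in \eqref{EL}. Put $\Gamma=\Gamma_w$, and let $J:H_N^{\otimes w}\to H_N^{\otimes(d-w)}$ be the isometry $u\mapsto u\otimes b$. Since $\langle e_\ii\con wz,b\rangle=\langle z,Je_\ii^*\rangle$, equation \eqref{EL} becomes $\Tr(Y\Gamma\Gamma^*)\approx\beta\operatorname{Re}\Tr(Y\Gamma J^*)$. Testing it on $Y=2\Gamma\Gamma^*-\beta(\Gamma J^*+J\Gamma^*)$ yields
\begin{equation}\label{operator}
2\Gamma\Gamma^*\approx\beta(\Gamma J^*+J\Gamma^*).
\end{equation}

Let $G=J^*\Gamma$ and $\Gamma'=(1-JJ^*)\Gamma$. The blocks of \eqref{operator} with respect to the range of $J$ and its complement are
$$\Gamma'\Gamma'^*\approx0,\qquad2\Gamma'G^*\approx\beta\Gamma',\qquad2GG^*\approx\beta(G+G^*).$$
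The first relation shows that $\Gamma'$ tends to $0$ in operator norm. Since $\|G\|_\HS\le1$, the second then shows that $\Gamma'\approx0$. Thus $\Gamma\approx JG$, which means
$$f\approx g\otimes b,\qquad\text{where }g\in H_N^{\otimes2w}\text{ is defined by }\Gamma_w(g)=G.$$

The third relation says that $UU^*\approx1$ for $U=1-2G/\beta$. As $U$ is a square matrix, $\|U^*U-1\|_\HS=\|UU^*-1\|_\HS$. Hence $G^*G\approx GG^*$. Since $G^*=\Gamma_w(g^*)$, we have shown that
\begin{equation}\label{normal}
2\,g\con wg^*\approx2\,g^*\con wg\approx\beta(g+g^*).
\end{equation}
Let $0<j<w$. By \eqref{small}, $\kappa_j(g)\approx0$. Also $\kappa_j(g\con wg^*)\le\kappa_j(g)\|g\|$. So \eqref{normal} gives $\kappa_{2w-j}(g)=\kappa_j(g^*)\approx0$. Altogether,
\begin{equation}\label{cuts}
\kappa_j(g)\approx0\qquad(0<j<2w,\ j\ne w).
\end{equation}

\emph{Step 3: the kernel is a tensor power.} Since $f$ and $b$ are both mirror symmetric,
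$$g\otimes b\approx b\otimes g^*.$$
We solve this as one solves the conjugacy equation for words, using the following cancellation rule. Suppose that $x\otimes y\approx x'\otimes y'$, that all four norms tend to one, and that the order $s$ of $x$ is at most the order of $x'$. Then $c=x^*\con sx'$ satisfies
$$y\approx c\otimes y',\qquad x'\approx x\otimes c.$$
The first relation follows by contracting with $x^*$. It gives $\|c\|\to1$, and the second follows from $\langle x',x\otimes c\rangle=\|c\|^2$.

If $b$ has order at least $2w$, the rule gives $b\approx g\otimes c\approx c\otimes g^*$. So $c$ satisfies the same equation as $b$. Iterating, we reach
$$f\approx g^{\otimes l}\otimes c,\qquad g\otimes c\approx c\otimes g^*,$$
where $l\geq1$ and $c$ has order $r<2w$.

Suppose that $r=0$. Then $c$ is a scalar and $g\approx g^*$. Since $f=f^*$, the scalar $c$ tends to $\pm1$. Replace $g$ by the normalization of $g+g^*$. By \eqref{normal}, \eqref{cuts} and \eqref{kappa}, it is of type $\beta$, and $\beta\in\Theta$ by Lemma \ref{type}. This is \eqref{power}, with $m=l$.

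Suppose that $r>0$. The rule gives $g\approx c\otimes c'$ and $g^*\approx c'\otimes c$. Then $\kappa_r(g)\to1$, so $r=w$ by \eqref{cuts}. Comparing $g^*\approx c'\otimes c$ with $g^*\approx c'^*\otimes c^*$ shows that $c^*$ is asymptotically a unimodular multiple of $c$. The first relation in \eqref{normal} reads $c\otimes c^*\approx c'^*\otimes c'$, so the same is true of $c'$. Therefore $c$ and $c'$ are asymptotically unimodular multiples of one mirror symmetric unit vector $a\in H_N^{\otimes w}$, and
$$f\approx\zeta\,a^{\otimes(2l+1)},\qquad|\zeta|=1.$$
Mirror symmetry forces $\zeta=\pm1$. By \eqref{small}, $a$ is of type $0$. This is \eqref{power}, with $m=2l+1$, and the proof is complete. \qed

\appendix
\section{Appendix}

\begin{teo}[{\cite[Theorems 1.3, 1.6]{KNPS}, \cite[Theorem 1.4, Lemma 5.1]{NP}}]\label{A1}
Let $g_N\in\cH^{\otimes L}$ be mirror symmetric with $\|g_N\|^2=\lambda>0$. If $g_N\con rg_N\to0$ for $0<r<L$, then $I(g_N)$ converges in law to $\sqrt\lambda\,S$. If $L$ is even, $g_N\con{L/2}g_N-g_N\to0$, and $g_N\con rg_N\to0$ for the other values $0<r<L$, then $I(g_N)$ converges to the centered free Poisson law of parameter $\lambda$.
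\end{teo}

\begin{teo}[{\cite[Theorem 1.3]{DN}}]\label{A2}
Let $f_N$ be admissible kernels of a fixed degree. Let the $X_i$ be freely independent, identically distributed, bounded and centered, with unit variance. For every $k\ge1$,
$$\varphi\big(Q_N(X_1,\dots,X_N)^k\big)-\varphi\big(Q_N(S_1,\dots,S_N)^k\big)=O(\tau_N^{1/2}).$$
\end{teo}

\begin{teo}[{\cite{Voi}, \cite[Chapter 5]{AGZ}}]\label{A3}
Let $M_1,\dots,M_n$ be independent GUE matrices of size $\nu$, with entries of variance $(1+o(1))/\nu$. For every self-adjoint polynomial $P$, the empirical spectral distribution of $P(M_1,\dots,M_n)$ converges weakly, in probability, to the law of $P(S_1,\dots,S_n)$.
\end{teo}

\end{document}
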